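# Optimal Small-Loss Rates for One-Sample Positive-Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-sample positive-unlabeled (PU) learning, each positive example reveals its label with probability $c$, and all other labels stay hidden. Wang et al. (2026) bound the estimation error of a calibrated risk minimizer in this setting. For a class with Rademacher complexity $\sqrt{D/n}$, their bound has order $\sqrt\varepsilon$, where $\varepsilon=D/(cn)$, however small the best risk $R^*$ in the class may be. We show that their minimizer can be this slow even when $R^*=0$. We then construct a learner that adapts to $R^*$ and reaches $\varepsilon\log(1/\varepsilon)$ when $R^*=0$. For convex losses that vanish to order $q>1$, we determine the minimax rate up to a constant factor at every value of $R^*$. For the squared loss, its main term is $(R^*)^{2/3}\varepsilon^{1/3}$ times an explicit logarithmic factor. The rate $\sqrt{R^*\varepsilon}$ familiar from supervised learning is therefore unattainable from PU data.

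## 1 Introduction

PU learning trains a binary classifier when no example is known to be negative (Elkan & Noto, 2008). A standard approach rewrites the risk in terms of the observable distributions and minimizes the resulting unbiased estimate (du Plessis et al., 2015). Wang et al. (2026) pointed out that the rewrite must be calibrated in the one-sample (OS) setting. Their main theorem gives an estimation error of order $n^{-1/2}$ for bounded Lipschitz losses and general real-valued classes.

With full supervision, a model that fits well is learned faster. For smooth losses, the estimation error is $\widetilde O(\sqrt{R^*D/n}+D/n)$ (Srebro et al., 2010). That argument needs a nonnegative loss, while the PU rewrite has negative weights and remains noisy even at a perfect classifier. The fast PU rates that we know of concern VC classes or assume a noise condition (Appendix A).

In this paper, we determine how much a small $R^*$ helps in OS learning. We add a confidence penalty to the calibrated risk, quantize the scores at which it is evaluated, and sharpen the selected classifier. Our main findings are as follows.

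- **The rate $\sqrt\varepsilon$ can be improved polynomially.** For every Lipschitz loss, $\varepsilon\log(1/\varepsilon)$ is attainable when $R^*=0$. For the logistic, sigmoid, hinge and ramp losses, the rate is $\sqrt{R^*\varepsilon}+\varepsilon$ up to logarithms. No noise condition or knowledge of $R^*$ is needed.
- **For convex losses of order $q>1$, our bound is optimal, including its logarithms.** Table 1 shows the case $q=2$.
- **Missing labels change the exponent.** For the squared loss, hiding any fixed fraction of the positive labels makes learning polynomially harder than supervised learning.

**Table 1.** Estimation error for the squared and squared hinge losses, with a fixed class prior.

| Range of $R^*$ | Wang et al. (2026) | This paper (upper and lower bound) |
|---|---|---|
| $R^*\le\varepsilon\log(1/\varepsilon)$ | $\sqrt\varepsilon$ | $\varepsilon\log(1/\varepsilon)$ |
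| $\varepsilon\log(1/\varepsilon)\le R^*\le\varepsilon^{1/4}$ | $\sqrt\varepsilon$ | $(R^*)^{2/3}\big(\varepsilon\log(e\varepsilon/(R^*)^4)\big)^{1/3}$ |
| $R^*\ge\varepsilon^{1/4}$ | $\sqrt\varepsilon$ | $\sqrt\varepsilon$ |

## 2 Preliminaries

This section fixes the setting and recalls the result that we improve.

### 2.1 One-Sample Positive-Unlabeled Learning

**Problem Setting.** Let $(x,y)\in\mathcal X\times\{\pm1\}$ be random, with class prior $\pi=P(y=+1)$. We rescale scores so that the model class $\mathcal F$ maps into $[-1,1]$. Write $R(f)=\mathbb E\,\ell(f(x),y)$ and $R^*=\inf_{\mathcal F}R$. Suprema and selections are assumed measurable.

**Data Generation.** We observe $n$ independent copies of $(x,s)$. Given $(x,y)$, the indicator $s$ is Bernoulli$(c)$ if $y=+1$ and is $0$ otherwise. The constant $c\in(0,1]$ is known. There are $n_{\rm P}$ examples with $s=1$ and $n_{\rm U}$ with $s=0$.

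**Model Complexity.** For $D\ge1$, call $\mathcal F$ *$D$-bounded* if
$$\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^m\sigma_if(x_i)\le\sqrt{Dm}\qquad\text{for all }m\text{ and all }x_1,\dots,x_m,$$
where the $\sigma_i$ are independent uniform signs and points may repeat. The usual bounds for norm-constrained linear models, kernel machines and neural networks have this form (e.g., Golowich et al., 2018). A subset of $\mathbb R^N$ is $D$-bounded if it is so as a class on $\{1,\dots,N\}$.

Throughout, $t=\log(e/\delta)$ for a failure probability $\delta\in(0,1)$. The positive constants $C$ and $\kappa$ may change between lines. They depend only on the loss unless stated otherwise.

### 2.2 Loss Functions

Let $v_f(x,y)=(1-yf(x))/2\in[0,1]$.

**Definition 1 (Regular loss).** A loss is *regular* if $\ell(z,y)=\psi_y((1-yz)/2)$, where each $\psi_y:[0,1]\to[0,1]$ is nondecreasing and 1-Lipschitz, vanishes exactly at $0$, and has $\psi_y(u)/u$ nondecreasing on $(0,1/2]$. Put $\psi=\min(\psi_+,\psi_-)$. The loss has *order $q$* if $\kappa_0u^q\le\psi_\pm(u)\le u^q/\kappa_0$ for some $\kappa_0>0$.

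After subtracting a constant and rescaling, the logistic, sigmoid, hinge and ramp losses are regular of order 1. The squared and squared hinge losses are regular of order 2. Regularity is no restriction if scores may be randomized.

**Proposition 1.** *Let $\ell$ be Lipschitz on $[-1,1]$, shifted so that $\min_z\ell(z,y)=0$ for both labels. Suppose that no score has zero loss for both labels. After rescaling $\ell$, there are a regular loss $\ell'$ and a Lipschitz map $\Theta:[-1,1]\to[-1,1]$ such that $\ell'(\Theta z,y)\le\ell(z,y)$. Moreover, for each $z'$ there is a random score $Z$ with $\mathbb E\ell(Z,y)\le\ell'(z',y)$ for both labels.*

See Appendix B.1 for the proof. By learning $\Theta\circ\mathcal F$ under $\ell'$, our upper bounds transfer to every loss allowed by Wang et al. (2026). For convex losses, $Z$ can be replaced by its mean. From now on the loss is regular.

### 2.3 The Calibrated Risk Estimator

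Let $\bar f$ minimize over $\mathcal F$ the estimator
$$\bar R(f)=\frac{\pi}{n_{\rm P}}\sum_{s_i=1}\big[\ell(f(x_i),+1)+(c-1)\ell(f(x_i),-1)\big]+\frac{1-c\pi}{n_{\rm U}}\sum_{s_i=0}\ell(f(x_i),-1).$$
Up to constants, Theorem 2 of Wang et al. (2026) states that, with probability at least $1-\delta$,
$$R(\bar f)-R^*\le C\pi\Big(\mathfrak R_{n_{\rm P}}+\sqrt{t/n_{\rm P}}\Big)+C(1-c\pi)\Big(\mathfrak R'_{n_{\rm U}}+\sqrt{t/n_{\rm U}}\Big).\tag{1}$$
Here $\mathfrak R_{n_{\rm P}}$ and $\mathfrak R'_{n_{\rm U}}$ are the expected Rademacher complexities of $\mathcal F$ on the two samples. For a $D$-bounded class and fixed $\pi$, the bound has order $\sqrt{(D+t)/(cn)}$.

## 3 Small-Loss Rates in Positive-Unlabeled Learning

We first show that the estimator itself has to change. We then give our approach and a way to tune it from PU data.

### 3.1 Problem Statement

**Proposition 2.** *Let the loss be convex of order $q>1$. Fix $\pi\in(0,1)$ and $c_0<1$, and let $c\le c_0$. Suppose that $n_{\rm P}\le n_{\rm U}$ and that $D/n_{\rm P}$ is small enough. Then there are a $D$-bounded class and a distribution with $R^*=0$ such that, given the two sample sizes,*
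$$\mathbb E R(\bar f)\ge\kappa\sqrt{D/n_{\rm P}}.$$
*The constants may depend on $\pi$ and $c_0$.*

See Appendix B.2 for the proof. In the example, $\bar f$ slightly lowers its score in many positive regions that happen to contain few labels. This suggests charging a classifier for every score that is not fully confident.

### 3.2 The Proposed Sharpening Approach

Our main tool rounds score vectors so that a confidence penalty controls their correlation with noise.

**Lemma 1 (Quantizer).** *Let $0<\gamma\le1$, and let $\rho:[0,1]\to[0,1]$ be nondecreasing with $\rho(\gamma)>0$. Put*
$$K=\sum_{j\ge0:\,2^j\gamma\le1}(j+1)^3\big(\rho(\gamma)/\rho(2^j\gamma)\big)^{1/4}.$$
*For every $D$-bounded $V\subset[0,1]^N$ there is a map $Q:V\to[0,1]^N$ with*
$$(v_i-3\gamma)_+\le(Qv)_i\le(v_i-\gamma)_+$$
*and the following property. Let $\xi_i\in[-1,1]$ be independent and centered, let each $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$, and let $a>0$ and $t\ge1$. With probability at least $1-4e^{-t}$, all $v\in V$ satisfy*
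$$\Big|\sum_i\xi_i\varphi_i((Qv)_i)\Big|\le a\sum_i\rho(v_i)+\frac{C_a}{\rho(\gamma)}\Big(K^2D\log\big(e+N\rho(\gamma)^2/D\big)+t\Big),$$
*where $C_a$ depends only on $a$.*

See Appendix B.3 for the proof. For $\gamma\le1/32$, we use the penalty
$$\rho(u)=\gamma\,\frac{\psi(\min(u,1/2))}{\min(u,1/2)}\quad\text{if }u\ge\gamma,\qquad\rho(u)=0\quad\text{if }u<\gamma.\tag{2}$$
It is nondecreasing and at most $\gamma$, and $\rho(\gamma)=\psi(\gamma)$. Let $K_\gamma$ be the corresponding value of $K$. We always have $K_\gamma\le C\log^4(1/\gamma)$. For losses of order $q>1$ we have $K_\gamma\le C$, since $\rho(2^j\gamma)\ge\kappa2^{j(q-1)}\rho(\gamma)$.

**Algorithm 1: Sharpened PU learning at scale $\gamma$** (with $\operatorname{sign}0=+1$)

1. Keep every labeled example, and keep each unlabeled example independently with probability $c$. Let $I$ index the kept examples.
2. Put $\tau_f(x)=(1-|f(x)|)/2$. Without looking at the indicators $s_i$, form the quantizer $Q$ for $\{(\tau_f(x_i))_{i\in I}:f\in\mathcal F\}$. Set $z_i(f)=\operatorname{sign}(f(x_i))\,(1-2(Q\tau_f)_i)$.
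3. Choose $\tilde f\in\mathcal F$ that minimizes, to within $1$,
$$J(f)=\sum_{i\in I,\,s_i=1}\big[\ell(z_i,+1)+(c-1)\ell(z_i,-1)\big]+\sum_{i\in I,\,s_i=0}\ell(z_i,-1)+\frac14\sum_{i\in I}\rho(\tau_f(x_i)).$$
4. Output $\hat f_\gamma=\operatorname{sign}(\tilde f)\,\big(1-2(\tau_{\tilde f}-7\gamma)\,\mathbb I(\tau_{\tilde f}\ge8\gamma)\big)$.

Define
$$E_\gamma=\frac{K_\gamma^2D\log\big(e+cn\,\psi(\gamma)^2/D\big)+t}{\psi(\gamma)}.$$

**Theorem 1.** *There are $C$ and $\gamma_0\in(0,1/32]$, depending only on the loss, such that the following holds. For every $D$-bounded class, every distribution and every $\gamma\in(0,\gamma_0]$, with probability at least $1-\delta$,*
$$R(\hat f_\gamma)-R^*\le C\Big(\gamma R^*+\frac{E_\gamma}{cn}\Big).$$

See Appendix B.4 for the proof. Moving a score toward $\pm1$ lowers the loss on correctly classified points by enough to pay their penalty. It costs $O(\gamma)$ on each misclassified point, which gives the term $\gamma R^*$.

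### 3.3 Model Selection

The best scale depends on $R^*$, so we select it on PU validation data. Split the sample into three equal parts. On the first part, train $\hat f_{\gamma_j}$ for $\gamma_j=2^{-j}\gamma_0$, $0\le j\le\lceil\log_2n\rceil$. Also train any further classifier $g$ on this part, for example $\bar f$.

The quantity $\tilde\ell_f=\ell(f(x),-1)+\frac sc[\ell(f(x),+1)-\ell(f(x),-1)]$ has mean $R(f)$. In a *challenge at level $t'$*, a classifier $f'$ replaces the incumbent $f$ if
$$\hat\mu>C_1\Big(\sqrt{\hat m\,t'/n}+t'/(cn)\Big).\tag{3}$$
Here $\hat\mu$ and $\hat m$ are the validation mean and second moment of $\tilde\ell_f-\tilde\ell_{f'}$, and $C_1$ is a large absolute constant.

Start from $\hat f_{\gamma_0}$. For $j=1,2,\dots$ in turn, let $\hat f_{\gamma_j}$ challenge at level $t+j$ on the second part. Finally, let $g$ challenge at level $t$ on the third part. Call the survivor $\hat f$.

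**Theorem 2.** *With probability at least $1-\delta$, both of the following hold:*
$$R(\hat f)-R^*\le C\min_j\Big(\gamma_jR^*+\frac{E_{\gamma_j}}{cn}\Big),\qquad R(\hat f)\le R(g)+C\Big(\sqrt{\frac{(1+\pi/c)\,t}{n}}+\frac{t}{cn}\Big).$$

See Appendix B.5 for the proof. When $c\pi n\ge t$, the last term has the order of the confidence terms in (1). With $g=\bar f$, the learner therefore retains the distribution-dependent guarantee (1) up to constants.

To make the first bound explicit, define
$$\Psi_q(r,\varepsilon)=\varepsilon\log\Big(e+\frac1\varepsilon\Big)+r^{\frac q{q+1}}\Big(\varepsilon\log\Big(e+\frac{\varepsilon^{q-1}}{r^{2q}}\Big)\Big)^{\frac1{q+1}},$$
where the second term is $0$ at $r=0$.

**Corollary 1.** *Let $\varepsilon=(D+t)/(cn)$. With probability at least $1-\delta$, the error $R(\hat f)-R^*$ is at most*

- *$C\big(R^*+\varepsilon\log(e+1/\varepsilon)\big)$ for every regular loss;*
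- *$C(\sqrt{R^*\varepsilon}+\varepsilon)\log^9(e+1/\varepsilon)$ for losses of order $1$;*
- *$C\,\Psi_q(R^*,\varepsilon)$ for losses of order $q>1$.*

See Appendix B.6 for the proof.

## 4 Minimax Optimality

We now show that the rates are forced by a single simple class. Let $\mathcal X=\mathbb N$, and let $f_0$ take each of the values $-1,0,1$ infinitely often and no other value. Define
$$\mathcal F_D=\big\{x\mapsto\operatorname{clip}_{[-1,1]}(f_0(x)+w_x):\ \|w\|_2^2\le D\big\}.$$
These are clipped linear predictors in a Hilbert space. The class is $D$-bounded by contraction and the Cauchy–Schwarz inequality.

Let $\mathcal M(r)$ be the minimax value of $\mathbb ER(\hat f)-R^*$ for $\mathcal F_D$, over distributions with prior $\pi$ and $R^*\le r$. The learner may know $\pi$, $c$ and $r$, and may output any $[-1,1]$-valued function.

**Theorem 3.** *Fix $\pi\in(0,1)$ and $c_0<1$. Let $c\le c_0$, $D\ge4$ and $r\in[0,1]$, and let $\varepsilon=D/(cn)$ be small enough. The following hold with constants depending on $\pi$, $c_0$ and the loss.*

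1. *For every regular loss, $\mathcal M(0)\asymp\varepsilon\log(1/\varepsilon)$.*
2. *For every convex loss of order $q>1$, $\mathcal M(r)\asymp\min\{\sqrt\varepsilon,\Psi_q(r,\varepsilon)\}$.*
3. *For the logistic, sigmoid, hinge and ramp losses, $\mathcal M(r)\ge\kappa(\sqrt{r\varepsilon}+\varepsilon)$.*

*The upper bounds in parts 1 and 2 hold for every $D$-bounded class.*

See Appendix B.7 for the proof. For an illustration, take the squared loss, constant $D$, $c=0.99$ and $r=n^{-1/4}$. The minimax PU error has order $n^{-1/2}$, whereas supervised learning achieves $\widetilde O(n^{-5/8})$ by Srebro et al. (2010).

## 5 Conclusion

We improved the estimation error bound for calibrated OS learning to one that adapts to the best risk in the class. For convex losses of order $q>1$, the resulting rate is minimax optimal up to constants.

Several limitations remain. The fast rates use worst-case Rademacher complexity, as do the supervised rates of Srebro et al. (2010). For losses of order 1, the bounds match only up to logarithms, and we do not track the dependence on $\pi$ in Theorem 3. Our learner outputs a scalar transform of a member of $\mathcal F$, and we do not claim that it can be computed efficiently.

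## A Comparison with Earlier Work

Rademacher bounds for PU learning with surrogate losses have order $n^{-1/2}$ (Niu et al., 2016; Kiryo et al., 2017; Wang et al., 2026; Zavitsanos & Paliouras, 2026). Faster rates are known for the 0-1 loss on VC classes, under realizability (Liu et al., 2002; Mansouri & Ben-David, 2025) or under Massart noise with the Bayes classifier in the class (Coudray et al., 2023). Van Rooyen & Williamson (2015) study fast rates for corrupted labels under a Bernstein condition. Our classes may have infinite VC dimension, and our distributions are arbitrary.

The closest supervised result is that of Srebro et al. (2010). Sharp small-loss bounds are also known for large-margin halfspaces (Larsen & Schalburg, 2025) and VC classes (Mathiasen et al., 2026). Li et al. (2024) obtain small-loss rates from label proportions.

Several of our tools have earlier sources. The penalty is a form of entropy minimization (Grandvalet & Bengio, 2004), which Zhao et al. (2022) use in PU learning. Paying for noise with a penalty follows Liang et al. (2015). Lemma 2 below adapts packing arguments of Haussler (1995) and Bartlett & Long (1998), and exploits sparsity as in shallow packing (Dutta et al., 2016).

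## B Proofs

For finite $A\subset\mathbb R^N$, let $\operatorname{Rad}(A)=\mathbb E\max_{w\in A}\langle\sigma,w\rangle$. We use three known facts.

**(F1) Contraction.** Coordinatewise 1-Lipschitz maps, which may vary with the coordinate, do not increase Rademacher averages (Shalev-Shwartz & Ben-David, 2014, Lemma 26.9). They therefore preserve $D$-boundedness.

**(F2) Concentration.** Let $\xi_i\in[-1,1]$ be independent and centered, and let $\|w\|_2\le\varrho$ on $A$. Then $\max_A\langle\xi,w\rangle\le\operatorname{Rad}(A)+\varrho\sqrt{8t}$ with probability at least $1-e^{-t}$. The mean is at most $\operatorname{Rad}(A)$ by Jensen's inequality, and the tail bound is Theorem 6.10 of Boucheron et al. (2013).

**(F3) One-inclusion prediction.** Suppose that a class of $\{0,1,*\}$-valued functions shatters, with the values $0$ and $1$, no set of more than $d$ points. Then there is a deterministic predictor with the following property. Given the values of any member $h$ at $m$ i.i.d. points, the probability that a fresh point has $h\ne*$ and is mispredicted is at most $d/(m+1)$. One discards the starred examples and applies the one-inclusion predictor (Haussler et al., 1994; Alon et al., 2021).

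We also use the inequality
$$\log(e+xy)\le(1+\log x)\log(e+y)\le\min(x,2\sqrt x)\log(e+y)\qquad(x\ge1,\ y\ge0).\tag{4}$$
A failure probability of $Ce^{-t}$ suffices throughout, since adding a constant to $t$ changes only constants.

### B.1 Proof of Proposition 1

Let $S=\operatorname{conv}\{(\ell(z,+1),\ell(z,-1)):|z|\le1\}+[0,\infty)^2$. This set is closed and convex, and it does not contain the origin. Let $(A,0)$ and $(0,B)$ be its minimal points on the two axes.

Put $p_+(u)=\min\{p:(p,p-u)\in S\}$ and $p_-(u)=p_+(u)-u$. Both functions are convex. Since $p_+$ is nondecreasing and $p_-$ is nonincreasing, both are 1-Lipschitz. They vanish exactly on $u\le-B$ and on $u\ge A$, respectively.

Rescale so that $A+B=1$. Then $\psi_+(v)=p_+(v-B)$ and $\psi_-(v)=p_-(A-v)$ define a regular loss $\ell'$. Let $u(z)$ be $\ell(z,+1)-\ell(z,-1)$ clipped to $[-B,A]$, and set $\Theta z=1-2(u(z)+B)$.

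Before clipping, $p_y(u)\le\ell(z,y)$ by definition. Clipping increases neither $p_+$ nor $p_-$, so $\ell'(\Theta z,y)=p_y(u(z))\le\ell(z,y)$. Finally, every pair $(p_+(u),p_-(u))$ lies in $S$ and hence dominates a mixture of loss pairs of $\ell$. ∎

### B.2 Proof of Proposition 2

Convexity gives
$$\psi_-(1)-\psi_-(1-u)\ge u\,\psi_-(1)\ge\kappa_0u.\tag{5}$$
Let $\gamma^q=\kappa_1\sqrt{D/n_{\rm P}}$ for a small constant $\kappa_1$, and let $B=\lfloor D/(4\gamma^2)\rfloor$. Take $B$ purely positive points of mass $\pi/B$ each, and one purely negative point. The classifiers equal $-1$ at the negative point and $1-2u_j$ at the $j$th positive point, with $u\in\{0,\gamma\}^B$. This class is $D$-bounded by the Cauchy–Schwarz inequality, and $R^*=0$.

Point $j$ contributes $a_j\psi_+(u_j)+b_j\psi_-(1-u_j)$ to $\bar R$, where
$$a_j=\pi\hat P_{\rm P}(j),\qquad b_j=(1-c\pi)\hat P_{\rm U}(j)-(1-c)a_j,$$
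and $\hat P_{\rm P},\hat P_{\rm U}$ are empirical frequencies. The variable $b_j$ has mean zero and standard deviation at least $\kappa/\sqrt{Bn_{\rm P}}$. It is a sum of independent terms bounded by $1/n_{\rm P}$.

The Berry–Esseen error is thus $O(\sqrt{B/n_{\rm P}})$, which tends to $0$ with $D/n_{\rm P}$ because $q>1$. So $b_j$ exceeds its standard deviation with probability at least $0.15$. By Markov's inequality, $a_j\le20/B$ with probability at least $0.95$.

On both events, (5) gives, for small $\kappa_1$,
$$b_j\big(\psi_-(1)-\psi_-(1-\gamma)\big)\ge\kappa\sqrt{D/n_{\rm P}}\,/B>a_j\psi_+(\gamma).$$
Then $\bar f$ has $u_j=\gamma$. Hence $\mathbb ER(\bar f)\ge0.1\,\pi\kappa_0\gamma^q$. ∎

### B.3 Proof of Lemma 1

Constants in this subsection are absolute. A set of vectors is *$k$-sparse* if each member has at most $k$ nonzero coordinates. Here $k$ need not be an integer.

**Lemma 2.** *Let $G\subset[0,b]^N$ be $D$-bounded and $k$-sparse, with $b\le1$ and $1\le k\le N$. Let $\theta\in(0,1]$. There is $G_0\subset G$ with*
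$$\log|G_0|\le\frac{CD}{\theta b^2}\log\frac{eN}k$$
*such that each $g\in G$ is within $b/32$ of some $g^0\in G_0$ on all but $\theta k$ coordinates.*

*Proof.* It suffices to bound the size of any finite $G_0\subset G$ whose members pairwise differ by more than $b/32$ on more than $\theta k$ coordinates. A maximal such family is then the required cover.

For $0\le j\le63$, let $h_{g,j}(i)$ be $0$ if $g_i\le jb/64$, be $1$ if $g_i\ge(j+1)b/64$, and be $*$ otherwise. If $\{h_{g,j}:g\in G\}$ shatters $d$ coordinates, then $db/128\le\sqrt{Dd}$. Thus $d\le d_0:=128^2D/b^2$.

Draw $m=\lceil512d_0N/(\theta k)\rceil$ uniform coordinates, and apply (F3) for each $j$. For fixed $g$, the expected number of mispredicted unstarred pairs $(i,j)$ is at most $64Nd_0/m\le\theta k/8$.

Call $g$ *good* if there are at most $\theta k/2$ such pairs and at most $4mk/N$ draws fall in the support of $g$. By Markov's inequality, $g$ is good with probability at least $1/2$. Fix a draw for which at least half of $G_0$ is good.

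If $|g_i-g'_i|>b/32$, then $\{h_{g,j}(i),h_{g',j}(i)\}=\{0,1\}$ for some $j$. Two good members with the same sampled values of $(h_{g,j})_j$ would receive the same predictions. They could then differ in this way on at most $\theta k$ coordinates. Distinct good members therefore have distinct sample patterns.

Each position of a pattern takes one of at most 129 values, one of which corresponds to $g_i=0$. With $x=k/(128N)$,
$$\frac{|G_0|}2\le\sum_{l\le4mk/N}\binom ml128^l\le x^{-4mk/N}(1+128x)^m.$$
Take logarithms and use $mk/N\le513d_0/\theta$. ∎

Let $W_\eta(G)$ be the infimum of $\operatorname{Rad}(A)$ over finite sets $A$ that cover $G$ within $\eta$ in the sup norm. Put $\Lambda(k)=k\log(e+N/k)$, which is increasing in $k$.

**Lemma 3.** *If $G\subset[0,b]^N$ is $D$-bounded and $k$-sparse, and $0<\eta\le b\le1$, then*
$$W_\eta(G)\le C\log^3(eb/\eta)\sqrt{D\Lambda(k)}.$$

*Proof.* Adding covers gives $W_{\eta+\eta'}(G\pm G')\le W_\eta(G)+W_{\eta'}(G')$. Also, if all vectors involved have Euclidean norm at most $\varrho$, then
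$$W_{2\eta}\Big(\bigcup_{l\le M}G_l\Big)\le\max_lW_\eta(G_l)+C\varrho\sqrt{\log(eM)}.\tag{6}$$
To see (6), delete unused elements from each cover and apply $u\mapsto\operatorname{sign}(u)(|u|-\eta)_+$ coordinatewise. The results are $2\eta$-covers whose elements have norm at most $\varrho$. Now use (F1), (F2) and a union bound.

We may assume $k\le N$. Fix $\nu\in(0,1]$ and put $\theta=(\nu/100)^4$. We claim that, for a large absolute $C_2$ and all $\eta>0$,
$$W_\eta(G)\le C_2\nu^{-3}(b/\eta)^\nu\sqrt{D\Lambda(k)}.\tag{7}$$
If $b\le\eta$ or $k<1$, the set $\{0\}$ is a cover and (7) holds. In particular, it holds when $kb/\eta\le1$. We induct on $\lceil\log_4(kb/\eta)\rceil$.

Partition $G$ according to the centers given by Lemma 2. In the cell of $g^0$, put $w=(g^0-b/32)_+$ and write
$$g=w+\min\{(g-w)_+,b/16\}+(g-w-b/16)_+-(w-g)_+.$$
The first term is fixed within the cell, and the other three range over $D$-bounded sets by (F1). The second term is $k$-sparse with entries at most $b/16$. The last two are $\theta k$-sparse with entries at most $b$, since $0\le g_i-w_i\le b/16$ outside the exceptional coordinates.

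Cover these three sets at accuracies $\eta/4$, $\eta/8$ and $\eta/8$. In each case $kb/\eta$ falls by a factor of at least 4, so the induction hypothesis applies. By (4), $\Lambda(\theta k)\le2\sqrt\theta\,\Lambda(k)$. Hence $W_{\eta/2}$ of the cell is at most the right side of (7) times
$$4^{-\nu}+2\cdot8^\nu\sqrt2\,\theta^{1/4}\le1-\tfrac34\nu+\tfrac14\nu=1-\tfrac\nu2.$$
By (6) with $\varrho=b\sqrt k$, the union over cells adds at most $C\nu^{-2}\sqrt{D\Lambda(k)}$. This proves (7) when $C_2\ge2C$. Finally, take $\nu=1/\log(eb/\eta)$. ∎

*Proof of Lemma 1.* Write $\rho_j=\rho(2^j\gamma)$, $\Omega(v)=\sum_i\rho(v_i)$, $L=\log(e+N\rho_0^2/D)$ and $r_l=2^lD/\rho_0$. Split $V$ into $V_0=\{\Omega\le r_0\}$ and $V_l=\{r_l/2<\Omega\le r_l\}$ for $l\ge1$. On $V_l$, decompose
$$(v-\gamma)_+=\sum_{j\ge0:\,2^j\gamma\le1}\min\{(v-2^j\gamma)_+,2^j\gamma\}.$$
The $j$th summand ranges over a $D$-bounded, $(r_l/\rho_j)$-sparse set. Cover it at accuracy $2^{-j-1}\gamma$ using Lemma 3.

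Adding the approximations gives a vector $w$ with $\|w-(v-\gamma)_+\|_\infty\le\gamma$. Set $Qv=(w-\gamma)_+$, which satisfies the required coordinate bounds. By (F1), and by (4) with $x=\rho_j/\rho_0$,
$$\operatorname{Rad}(QV_l)\le C\sum_j(j+1)^3\sqrt{\frac{Dr_l}{\rho_j}\log\Big(e+\frac{N\rho_j}{r_l}\Big)}\le CK\sqrt{\frac{DLr_l}{\rho_0}}.$$
Moreover, $\|Qv\|_2^2\le\#\{i:v_i>\gamma\}\le r_l/\rho_0$.

Apply (F1) and (F2) to $\pm\xi$ at level $t+l$, and take a union bound over $l$. With probability at least $1-4e^{-t}$, the sum in the lemma is at most
$$C\sqrt{r_l(K^2DL+t)/\rho_0}+C(D/\rho_0)\sqrt{l2^l}$$
on each $V_l$. This is at most $ar_l/2+C_a(K^2DL+t)/\rho_0$. Since $r_l\le2\Omega(v)+D/\rho_0$, the lemma follows. ∎

### B.4 Proof of Theorem 1

We may assume $t\le cn$, since $R\le1$. The monotonicity of $\psi_y(u)/u$ gives $\psi_y((u-\gamma)_+)+\rho(u)\le\psi_y(u)$ for $u\le1/2$. For $u>1/2$, we have $\rho(u)\le\gamma\le C\gamma\psi_y(u)$. Therefore
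$$\psi_y((u-\gamma)_+)+\rho(u)\le(1+C\gamma)\psi_y(u)\qquad(0\le u\le1).\tag{8}$$

Let $\omega_i$ be $1/(2-c)$ for a kept positive example, $1$ for a kept negative example, and $0$ otherwise. A positive example is kept with probability $c(2-c)$, so $\mathbb E[\omega_i\mid x_i,y_i]=c$. Note that $\omega_i\in[1/2,1]$ on $I$.

Write $v_i=v_f(x_i,y_i)$ and $\tau_i=\tau_f(x_i)=\min(v_i,1-v_i)$. With all sums over $I$, define
$$L(f)=\sum\omega_i\psi_{y_i}(v_i),\qquad L^-(f)=\sum\omega_i\psi_{y_i}((v_i-3\gamma)_+),$$
$$\Omega(f)=\sum\rho(\tau_i),\qquad\Omega^+(f)=\sum\rho(v_i),\qquad\operatorname{err}(f)=\sum\mathbb I(v_i\ge1/2).$$
Then $\Omega^+\le\Omega+\gamma\operatorname{err}$ and $\operatorname{err}\le CL^-$.

In the sample together with an independent copy, the expected number of kept points is at most $4cn$. By a Chernoff bound, this number is at most $8cn$ except with probability $e^{-cn}\le e^{-t}$. We work on that event.

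**Step 1: Removing the labeling noise.** Condition on all $(x_i,y_i)$ and on $I$. This fixes $Q$. On kept positive examples, the $s_i$ are independent Bernoulli$(1/(2-c))$ variables. Put $\xi_i=s_i-1/(2-c)$ there, and $\xi_i=0$ elsewhere.

Let $v_i^\circ=(1-y_iz_i(f))/2$, and let $h(u)=\psi_+(u)-(2-c)\psi_-(1-u)$, which is 3-Lipschitz. Direct substitution gives
$$J(f)=L^\circ(f)+\tfrac14\Omega(f)+Z(f)+h(0)\sum\xi_i,$$
where $L^\circ(f)=\sum\omega_i\psi_{y_i}(v_i^\circ)$ and $Z(f)=\sum\xi_i(h(v_i^\circ)-h(0))$. The last term does not depend on $f$.

Let $H(u)=(h(u)-h(1-u))\,\mathbb I(u>1/2)$, which is 6-Lipschitz. Let $Q'$ be the quantizer for $\{(v_i)_{i\in I}:f\in\mathcal F\}$ with the penalty (2). It is used only in the analysis.

On a kept positive example, $v_i^\circ=(Q\tau)_i$ if $v_i\le1/2$, and $v_i^\circ=1-(Q\tau)_i$ otherwise. Hence
$$\big|h(v_i^\circ)-h((Q\tau)_i)-H((Q'v)_i)\big|\le36\gamma\,\mathbb I(v_i>1/2).$$
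Apply Lemma 1 to $Q$ with $\varphi_i=(h-h(0))/3$ and to $Q'$ with $\varphi_i=H/6$, both with $a=1/72$. With probability at least $1-8e^{-t}$, every $f$ satisfies
$$|Z(f)|\le\tfrac18\Omega(f)+C\gamma\operatorname{err}(f)+CE_\gamma.$$
Since $J(\tilde f)\le J(f)+1$, we obtain
$$L^\circ(\tilde f)+\tfrac18\Omega(\tilde f)-C\gamma\operatorname{err}(\tilde f)\le L^\circ(f)+\tfrac38\Omega(f)+C\gamma\operatorname{err}(f)+CE_\gamma.$$

We bound the right side term by term. If $v_i<1/2$, then $\tau_i=v_i$ and $v_i^\circ\le(v_i-\gamma)_+$, so (8) applies because $\omega_i\ge3/8$. If $v_i\ge1/2$, then $v_i^\circ\le v_i+3\gamma$, and the extra terms total at most $C\gamma\,\omega_i\psi_{y_i}(v_i)$.

On the left, use $L^\circ\ge L^-$, $\Omega\ge\Omega^+-\gamma\operatorname{err}$ and $\operatorname{err}\le CL^-$. For small enough $\gamma_0$, every $f\in\mathcal F$ then satisfies
$$L^-(\tilde f)+\tfrac18\Omega^+(\tilde f)\le(1+C\gamma)L(f)+CE_\gamma.\tag{9}$$

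**Step 2: Passing to the population.** Let $A(f)=cn\,\mathbb E\psi_y((v_f-7\gamma)_+)$. We show that, with probability at least $1-Ce^{-t}$, every $f$ satisfies
$$A(f)\le(1+C\gamma)\big(L^-(f)+\tfrac18\Omega^+(f)\big)+CE_\gamma.\tag{10}$$

Take an independent copy of the triples $(x_i,y_i,\omega_i)$, with kept set $I'$. On both samples put $g_i=(v_i-3\gamma)_+$, and let $A'(f)=\sum_{I'}\omega_i\psi_{y_i}((g_i-4\gamma)_+)$.

For fixed $f$, the variable $A'$ has mean $A$ and variance at most $A$. By Chebyshev's inequality, $A'\ge A-\sqrt{2A}\ge(1-\gamma)A-1/\gamma$ with probability at least $1/2$. Also $1/\gamma\le E_\gamma$. It therefore suffices to prove (10) with $A'$ in place of $A$, at the cost of doubling the failure probability.

Pair the two samples and condition on the unordered pairs. Independent signs now decide which member of each pair belongs to the copy. The set of kept points is fixed, and we build quantizers on this set. A sum over $I'$ minus the corresponding sum over $I$ is a difference of two Rademacher sums, one for each member of the pairs. Lemma 1 applies to each of them. We use this in two ways.

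*(a) Counting.* Let $N'(\eta)=\#\{i\in I':g_i\ge\eta\}$ and $N_0=\#\{i\in I:g_i>0\}$. For each $l\ge1$, put $\eta=4^{-l}\gamma$. Apply Lemma 1 at scale $\eta$ and level $t+l$ to the vectors $\min(g,4\eta)$, with $\varphi_i(u)=\min(u,\eta)$ and penalty $u\,\mathbb I(u\ge\eta)$.

This penalty has $K\le C$, and its total is at most $4\eta(N'(\eta)+N_0)$. The sum over $I'$ is at least $\eta N'(4\eta)$, and the sum over $I$ is at most $\eta N_0$. With a small absolute $a$, we get
$$N'(4\eta)\le\tfrac1{32}N'(\eta)+2N_0+C\,\frac{D\log(e+cn\gamma^2/D)+t+l}{\eta^2}.$$
These inequalities hold for all $l$ together with probability at least $1-Ce^{-t}$. Iterate them, noting that $N'$ is bounded and $\sum_l l(16/32)^l<\infty$. This gives
$$N'(\gamma)\le3N_0+C\big(D\log(e+cn\gamma^2/D)+t\big)/\gamma^2.$$
We have $\psi(\gamma)N_0\le\Omega^+$. Using (4) with $x=\gamma^2/\psi(\gamma)^2\ge1$, we conclude that
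$$\psi(\gamma)N'(\gamma)\le3\Omega^++CE_\gamma.\tag{11}$$

*(b) Losses.* Let $\rho^\flat(u)=\rho(\max(\gamma,u/4))\,\mathbb I(u\ge\gamma)$. This penalty has $\rho^\flat(\gamma)=\psi(\gamma)$ and $K\le CK_\gamma$. It satisfies
$$\rho^\flat(u)\le\rho(u),\qquad\rho^\flat(u)\le\rho((u-3\gamma)_+)+\psi(\gamma)\,\mathbb I(u\ge\gamma).$$
Apply Lemma 1 at scale $\gamma$ to the vectors $g$, with penalty $\rho^\flat$, $\varphi_i=\omega_i\psi_{y_i}$ and $a=1/64$. Use the first bound on $\rho^\flat$ over $I$ and the second over $I'$. This gives
$$\sum_{I'}\omega_i\psi_{y_i}((g_i-3\gamma)_+)\le L^-+\frac1{32}\Big(\Omega^++\psi(\gamma)N'(\gamma)+\sum_{I'}\rho((g_i-3\gamma)_+)\Big)+CE_\gamma.$$
By (8), the left side multiplied by $1+C\gamma$ is at least $A'+\frac12\sum_{I'}\rho((g_i-3\gamma)_+)$. For $1+C\gamma\le2$, this absorbs the sum over $I'$ on the right. Inserting (11) proves (10) for $A'$, and hence for $A$.

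**Step 3: Sharpening.** If $v_{\tilde f}<1/2$, then $v_{\hat f_\gamma}\le(v_{\tilde f}-7\gamma)_+$. Otherwise $v_{\hat f_\gamma}\le v_{\tilde f}+8\gamma$ and $v_{\tilde f}-7\gamma\ge1/4$. In both cases,
$$\psi_y(v_{\hat f_\gamma})\le(1+C\gamma)\psi_y((v_{\tilde f}-7\gamma)_+).$$
Thus $cnR(\hat f_\gamma)\le(1+C\gamma)A(\tilde f)$.

Fix $f\in\mathcal F$ with $R(f)\le R^*+1/n$. By Bernstein's inequality, $L(f)\le(1+\gamma)cnR(f)+Ct/\gamma$ with probability at least $1-e^{-t}$. Combining this with (9) and (10) proves the theorem. ∎

### B.5 Proof of Theorem 2

Condition on the first part of the sample. For two candidates, let $Y=\tilde\ell_f-\tilde\ell_{f'}$. Then $|Y|\le(1+2s/c)|v_f-v_{f'}|\le3/c$, and
$$\mathbb EY^2\le\min\Big\{\frac9c\,\mathbb E(v_f^2+v_{f'}^2),\ 2+\frac{8\pi}c\Big\}.$$
Let $w$ be the right side of (3). Bernstein's inequality, applied to $Y$ and to $Y^2$, shows that with probability at least $1-4e^{-t'}$,
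$$|\hat\mu-\mathbb EY|\le w\le C\Big(\sqrt{t'\,\mathbb EY^2/n}+t'/(cn)\Big).$$

At stage $j$ there are $j$ possible incumbents, and $\sum_jje^{-t-j}\le Ce^{-t}$. The last challenge uses fresh data. So these inequalities hold in all challenges with probability at least $1-Ce^{-t}$. On that event, every replacement lowers the risk, and an incumbent that stays has risk within $2w$ of its challenger. This proves the second claim.

For the first claim, let $j$ attain the minimum. This index is not random. Write $\gamma=\gamma_j$, and assume $j\ge1$, since otherwise Theorem 1 suffices. By step 4 of Algorithm 1, both classifiers in challenge $j$ have $v\in\{0\}\cup[\gamma,1]$.

Suppose that $2^l\gamma\le v<2^{l+1}\gamma$. Then
$$\psi(\gamma)\le\rho(2^l\gamma)\le\frac{2\gamma\psi(v)}v,\qquad v\log\frac1\gamma\le l+2,\qquad l+1\le K_\gamma\frac{\rho(2^l\gamma)}{\psi(\gamma)}.$$
Since $j\le C\log(1/\gamma)$, these inequalities give
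$$(t+j)v^2\le C(t+K_\gamma)\frac{\gamma\psi(v)}{\psi(\gamma)}\le C\gamma E_\gamma\psi(v).$$
Also $t+j\le CE_\gamma$.

Let $\Delta$ be the risk of the survivor of challenge $j$ minus $R(\hat f_\gamma)$. If $\Delta>0$, then
$$\Delta\le C\sqrt{\gamma\big(2R(\hat f_\gamma)+\Delta\big)\frac{E_\gamma}{cn}}+C\frac{E_\gamma}{cn}.$$
Hence $\Delta\le C(\gamma R(\hat f_\gamma)+E_\gamma/(cn))$. Later challenges do not increase the risk, so Theorem 1 finishes the proof. ∎

### B.6 Proof of Corollary 1

We may assume $\varepsilon\le1$. The function $D\mapsto D\log(e+y/D)$ is increasing, so
$$\frac{E_\gamma}{cn}\le\frac{2K_\gamma^2\,\varepsilon\log(e+\psi(\gamma)^2/\varepsilon)}{\psi(\gamma)}.$$
The first claim follows with $\gamma=\gamma_0$. The second follows with a grid point within a factor of 2 of $\min(\gamma_0,\sqrt{\varepsilon/R^*})$.

For the third, the case $R^*=0$ is covered by the first claim. For $r=R^*>0$, put
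$$X=\frac{\varepsilon^{q-1}}{r^{2q}},\qquad\lambda=\log(e+X),\qquad\gamma_*=\Big(\frac{\varepsilon\lambda}r\Big)^{\frac1{q+1}}.$$
The second term of $\Psi_q$ equals $\gamma_*r$. We have $\gamma_*^{2q}/\varepsilon=X^{1/(q+1)}\lambda^{2q/(q+1)}$, and therefore
$$\gamma_*r=\varepsilon\lambda\gamma_*^{-q},\qquad\log(e+\gamma_*^{2q}/\varepsilon)\asymp\lambda.\tag{12}$$
If $\gamma_*\le\gamma_0$, a grid point within a factor of 2 of $\gamma_*$ gives the bound $C\gamma_*r$. Otherwise $\gamma_0$ gives $C(\gamma_*r+\varepsilon\log(e+1/\varepsilon))$. ∎

### B.7 Proof of Theorem 3

Constants may now depend on $\pi$ and $c_0$.

**Upper bounds.** Algorithm 1 does not depend on $\delta$, so we can integrate the tail in Theorem 1. Choosing $\gamma$ from $r$ as in Appendix B.6 gives $C\varepsilon\log(1/\varepsilon)$ in part 1 and $C\Psi_q(r,\varepsilon)$ in part 2.

The bound $C\sqrt\varepsilon$ follows by integrating (1). Indeed, $n_{\rm P}$ and $n_{\rm U}$ are at least half their means except with probability $O(1/(cn))$.

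**A common construction.** Take $B$ blocks of $M$ points, each with $f_0=1$ and mass $\mu$. In each block, choose an independent uniform index $\zeta$. That point is negative with probability $\beta$, and the other points of the block are purely positive.

Put $m=B\mu$, and require $mM\le\min(\pi,1-\pi)$. Place the remaining mass on a purely positive point with $f_0=1$ and a purely negative point with $f_0=-1$, so that the prior is exactly $\pi$. The marginal of $x$ does not depend on the hidden indices.

Fix a block and condition on the indices of the other blocks. Let $P_0$ be the law of the data when this block is made purely positive. For each $\zeta$, the divergence from $P_0$ is
$$n\mu\,\mathrm{kl}(c(1-\beta)\,\|\,c)\le cn\mu\beta^2/(1-c_0).$$
Let $S$ be a data-dependent list of points in the block, and let $k$ be a constant. Under $P_0$ with an independent uniform $\zeta$, the event $\{\zeta\in S,\ |S|\le k\}$ has probability at most $k/M$. Data processing gives Fano's inequality
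$$P(\zeta\in S,\ |S|\le k)\le\frac{cn\mu\beta^2/(1-c_0)+\log2}{\log(M/k)}.\tag{13}$$
This is below any prescribed constant if $M\ge M_0$ and $cn\mu\beta^2\le\kappa\log M$, for large $M_0$ and small $\kappa$. Below, $u_j=(1-\hat f(j))/2$ denotes the learner's prediction at point $j$ of the block.

**Part 1.** Take $\beta=1$, $B=\lfloor D/4\rfloor$, $M=\lceil M_0\varepsilon^{-1/2}\rceil$ and $m=\kappa\varepsilon\log(1/\varepsilon)$. The mass and divergence conditions hold for small $\kappa$. Setting $w=-2$ at the hidden points shows that $R^*=0$.

The learner loses at least $\mu\psi(1/2)$ in a block unless $\{j:u_j>1/2\}=\{\zeta\}$. By (13), that event has probability at most $1/2$. Hence $\mathcal M(0)\ge m\psi(1/2)/2$.

**Part 2.** Let $\gamma_1$ be a small constant, let $\varepsilon^{1/(2q)}\le\gamma\le\gamma_1$, and put $U=\gamma^{2q}/\varepsilon\ge1$. Take
$$\beta=\frac{2\gamma^{q-1}}{\kappa_0^2}\le\frac12,\qquad B=\Big\lfloor\frac D{4\gamma^2}\Big\rfloor,\qquad M=\lceil M_0\sqrt U\rceil,\qquad m=\min\Big\{\frac r\beta,\ \frac{\kappa\log(e+U)}U\Big\}.$$
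Since $cn\mu\beta^2\le CmU$, the mass and divergence conditions hold for small $\kappa$. Also $R^*\le R(f_0)\le m\beta\le r$.

The classifier with $w=-2\gamma$ at the hidden points belongs to $\mathcal F_D$. By (5), in each block it improves on $f_0$ by at least
$$\mu(\beta\kappa_0\gamma-\gamma^q/\kappa_0)=\mu\beta\kappa_0\gamma/2.$$
The learner gains nothing over $f_0$ outside the blocks. Within a block, it gains at most $\mu G$, where
$$G=\beta u_\zeta-\frac{\kappa_0}2\sum_ju_j^q.$$
If $G>0$, then $u_\zeta^{q-1}\le2\beta/\kappa_0$. In that case $u_\zeta\le C\gamma$, $G\le C\beta\gamma$ and $\sum_ju_j^q\le C\gamma^q$.

Consequently, if $G>\beta\kappa_0\gamma/8$, the list $\{j:u_j>\kappa_0\gamma/8\}$ contains $\zeta$ and has size bounded by a constant. By (13), we can choose $M_0$ and $\kappa$ so that $\mathbb EG\le\beta\kappa_0\gamma/4$. Summing over blocks,
$$\mathcal M(r)\ge\frac{m\beta\kappa_0\gamma}4\ge\kappa\min\big\{\gamma r,\ \varepsilon\gamma^{-q}\log(e+\gamma^{2q}/\varepsilon)\big\}.\tag{14}$$

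Now use the notation of Appendix B.6, with $r>0$. Suppose first that $X\ge1$, so that $\gamma_*\ge\varepsilon^{1/(2q)}$. If $\gamma_*\le\gamma_1$, then (12) and (14) give $\mathcal M(r)\ge\kappa\gamma_*r$. If $\gamma_*>\gamma_1$, then (12) gives $\gamma_*r\le C\varepsilon\log(1/\varepsilon)$. Since $\mathcal M$ is nondecreasing, part 1 yields $\mathcal M(r)\ge\kappa\Psi_q(r,\varepsilon)$ in both cases.

If $X<1$, then $r$ exceeds $r_1=\varepsilon^{(q-1)/(2q)}$, at which $X=1$. Hence $\mathcal M(r)\ge\mathcal M(r_1)\ge\kappa\sqrt\varepsilon$.

**Part 3.** By part 1, we may assume $r\ge\varepsilon$. At a point with $P(y=+1\mid x)=1/2+h$, let $\Delta(h)$ be the largest possible gain over the score $0$. The function $\Delta$ is convex and even, and $\Delta(0)=0$.

For small $h>0$, the gain is attained at a score $\alpha$ with $\Delta(h)\asymp h\alpha$. For the sigmoid, hinge and ramp losses, $\alpha=1$, because $\ell(z,+1)+\ell(z,-1)$ is constant on $[-1,1]$. For the logistic loss, $\alpha\asymp h$ by Taylor expansion.

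Choose $h$ with $h\alpha=\kappa\sqrt{\varepsilon/r}$. Take $B=\lfloor D/(2\alpha^2)\rfloor$ pairs of equally likely points with $f_0=0$, of total mass $r'=r\min(\pi,1-\pi)$. The two points of a pair have positive probabilities $1/2\pm\zeta h$, where each pair has an independent uniform sign $\zeta$. Fill the remaining mass as before. Then $R^*\le r$, and $\mathcal F_D$ contains a classifier that gains $r'\Delta(h)$ over $f_0$.

Flipping one sign changes the law of the data by a divergence of at most $Ccn\,rh^2/B\le C\kappa^2$. For small $\kappa$, the total variation distance is at most $1/2$. The posterior mean $\bar\zeta$ of that sign, given the data and the other signs, thus satisfies $\mathbb E|\bar\zeta|\le1/2$.

By convexity, the learner's expected gain per unit mass is at most $\mathbb E\Delta(h\bar\zeta)\le\Delta(h)/2$. Therefore $\mathcal M(r)\ge r'\Delta(h)/2\ge\kappa\sqrt{r\varepsilon}$. ∎
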